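# A Square-Root Cluster Threshold, up to Logarithms, for ARMA Covariance Structures in Balanced Linear Mixed-Effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Serial correlation in a linear mixed-effects model is often fitted by maximum likelihood over autoregressive-moving average (ARMA) structures. We determine, up to logarithmic factors, how many clusters this requires. The setting is a Gaussian model with $m$ clusters of length $n\to\infty$, polynomial time trends and a fixed true ARMA structure. The number of clusters and the norm of the fitted covariance are polynomially bounded in $n$, the fitted order $k$ is at most $n^a$ with $a<1$, and roots may approach the unit circle. If $m\ge C\sqrt k\log^3n$, the Kullback-Leibler loss of the ARMA$(k,k)$ fit is $O_p(k\log n)$. If $k\ge Cm(m+\log n)$, then with probability tending to one the maximized log-likelihood ratio has order $k^2/m$ and the logarithm of the loss has order $k/m$. The generalized degrees of freedom are then at least exponential in $k/m$. In each regime we also find the order of the smallest penalty that selects the covariance structure consistently.

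**Keywords**

ARMA covariance structure; generalized degrees of freedom; linear mixed-effects models; minimal penalty; number of clusters

## 1 Introduction

Longitudinal studies record a series of measurements on each of several independent subjects, or clusters. A linear mixed-effects model (LMM) describes the dependence within a cluster through random effects and a covariance structure for the errors. ARMA structures are a standard choice, and their orders are usually chosen by minimizing

$$-(\text{maximized log-likelihood of ARMA}(p,q))+\lambda(p+q),\qquad 0\le p,q\le K. \tag{1}$$

With $m$ clusters of length $n$, AIC takes $\lambda=1$ and BIC takes $\lambda=\frac12\log(mn)$. Zhang, Shen and Mumford (2012) extended the generalized degrees of freedom (GDF) of Ye (1998) and Efron (2004) to LMMs, and used them to choose $\lambda$ from the data. Their Example 4 searches orders up to $K=10$ with only five clusters. This raises a basic question: how rich a covariance structure can a given number of clusters support?

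Earlier work does not settle it. For a single series, Hannan (1980) and Hannan and Deistler (1988) proved consistency of BIC for bounded or slowly growing orders, with roots kept away from the unit circle. Hannan (1982) and Veres (1987) studied the irregular likelihood ratios caused by cancelling roots, and Quinn (1989) the logarithmic cost of fitting an unknown frequency. For linear covariance models, Zwiernik, Uhler and Richards (2017) showed that the likelihood is well behaved when the number of replicates is a multiple of the dimension. Smooth Toeplitz covariances can be estimated by tapering from very few replicates (Cai, Ren and Zhou 2013). Yet the likelihood is unbounded whenever the closure of the model contains a singular covariance whose range contains the data (Fuhrmann and Miller 1988). Our lower bound uses an approximate version of this last phenomenon, confined to a narrow frequency band.

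We show that, in the balanced Gaussian model of Section 2.1, an ARMA$(k,k)$ fit needs about $\sqrt k$ clusters, up to logarithmic factors. Above this threshold its loss is $O_p(k\log n)$. Below it the loss is exponential in $k/m$, even when $m\to\infty$ and the parameters are a vanishing fraction of the observations.

The reason is a balance between two terms. With $k$ parameters, the model can create $J\asymp k/m$ directions that have variance $e^{-cJ}$ and are almost orthogonal to every cluster. This gains about $mJ^2$ in log-likelihood. We prove that stationarity forces a price of about $m^2J$, up to logarithms. The gain wins when $J$ exceeds $m$, that is, when $k$ exceeds $m^2$.

Section 2 gives the model and the threshold. Section 3 treats covariance structure selection, and Section 4 discusses the scope of the results. All proofs are in the appendix.

## 2 Generalized Degrees of Freedom and the Number of Clusters

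### 2.1 Model and loss

Consider independent clusters

$$Y_i=X_i\beta+Zb_i+\epsilon_i\in\mathbb R^n,\qquad i=1,\dots,m, \tag{2}$$

where $b_i\sim N(0,\Psi)$ and $\epsilon_i\sim N(0,T(f))$ are independent. Here $T(f)=T_n(f)$ is the Toeplitz matrix with entries $\int e^{\mathrm i(s-t)\omega}f(\omega)\,d\omega/2\pi$, and

$$f(\omega)=\sigma^2|\theta(e^{\mathrm i\omega})|^2/|\phi(e^{\mathrm i\omega})|^2 .$$

The real polynomials $\phi,\theta$ have constant term one, degrees at most $p,q$, and no zeros in the closed unit disc. Write $\Sigma=T(f)+Z\Psi Z'$ and $\xi=(\beta,\Psi,\sigma,\phi,\theta)$. A subscript 0 marks true values.

Fix $A\ge1$ and $0<a<1$, and let $n\to\infty$. We assume the following throughout.

1. The true $f_0$ is fixed, and $\phi_0,\theta_0$ are coprime with exact degrees $p_0,q_0$.
2. The dimensions of $\beta$ and $b_i$ are fixed. Every column of $X_i$ and $Z$ lies in the space $\mathcal P$ of polynomials in time of degree less than a fixed $d$.
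3. $1\le m\le n^A$, and the operator norm satisfies $\|\Sigma_0\|\le n^A/2$.

Assumption 2 allows random intercepts and slopes, cluster-level covariates, and their interactions with time.

The model $M(p,q)$ consists of all $\xi$ with $\|\Sigma\|\le n^A$, and $M_k=M(k,k)$. Put

$$\ell(\xi)=\log\frac{p(Y\mid\xi)}{p(Y\mid\xi_0)},\qquad \Lambda_k=\sup_{\xi\in M_k}\ell(\xi),\qquad \mathscr L(\xi)=-E\,\ell(\xi).$$

Thus $\mathscr L$ is the total Kullback-Leibler (KL) loss. Since the supremum need not be attained, $\hat\xi$ denotes any estimator in $M_k$ with $\ell(\hat\xi)\ge0$, and with $\ell(\hat\xi)\ge\Lambda_k/2$ whenever $\Lambda_k$ is finite. The GDF of Zhang, Shen and Mumford (2012) is the expected optimism of the fitted log-likelihood,

$$\mathcal G=E\{\ell(\hat\xi)+\mathscr L(\hat\xi)\}.$$

### 2.2 The threshold

Below, $c,C,k_0$ are positive constants that depend only on the fixed quantities above. "With high probability" (w.h.p.) means with probability tending to one.

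**Theorem 1**—(likelihood gain). *Under Assumptions 1–3:*

*(a) W.h.p., $\Lambda_k\le C(k\log n+k^2/m)$ simultaneously for $1\le k\le n^a$.*

*(b) For any sequence $k_0\le k\le n^a$, w.h.p. $\Lambda_k\ge ck\log n$.*

Whether the term $k^2/m$ is really present depends on the number of clusters.

**Theorem 2**—(square-root threshold). *Let Assumptions 1–3 hold and $1\le k\le n^a$.*

*(a) If $m\ge C\sqrt k\log^3n$, then w.h.p.*

$$\Lambda_k\le Ck\log n,\qquad \mathscr L(\hat\xi)\le Ck\log n .$$

*These bounds hold simultaneously for all such $k$.*

*(b) For any sequence with $k\ge Cm(m+\log n)$, w.h.p.*

$$ck^2/m\le\Lambda_k\le Ck^2/m,\qquad e^{ck/m}\le\mathscr L(\hat\xi)\le e^{Ck/m}.$$

*In particular, $\mathcal G\ge\frac12e^{ck/m}$ for large $n$.*

For example, take $k=\lfloor n^{0.6}\rfloor$. With $n^{1/3}$ clusters the loss is $O_p(n^{0.6}\log n)$. With $n^{1/4}$ clusters it exceeds $\exp(cn^{0.35})$ w.h.p.

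## 3 Covariance Structure Selection

Let $(\hat p,\hat q)$ minimize (1) over the models $M(p,q)$. The selected fit is any parameter in $M(\hat p,\hat q)$ whose log-likelihood is within one of the supremum.

**Theorem 3**—(minimal penalty). *Let Assumptions 1–3 hold and $k_0\le K\le n^a$.*

*(a) Suppose $\lambda=o(mn)$. If $\lambda\ge C(\log n+K/m)$, then $(\hat p,\hat q)=(p_0,q_0)$ w.h.p. When $m\ge C\sqrt K\log^3n$, it suffices that $\lambda\ge C\log n$.*

*(b) If $0\le\lambda\le c\log n$, then $(\hat p,\hat q)\ne(p_0,q_0)$ w.h.p.*

*(c) If $K\ge Cm(m+\log n)$, then w.h.p., simultaneously for all $0\le\lambda\le cK/m$, we have $\max(\hat p,\hat q)\ge cK$ and the selected fit has loss at least $e^{cK/m}$.*

The smallest consistent penalty therefore has order $\log n$ in the regime of Theorem 2(a), and order $K/m$ in the regime of Theorem 2(b).

Part (c) also covers penalties chosen from the data. Zhang, Shen and Mumford (2012) implement their procedure by searching $\lambda\in(0,3\log(mn))$. If $K\ge Cm(m+\log n)$ with $C$ large, this whole interval lies below $cK/m$. AIC, BIC and every adaptive choice from the interval then have loss at least $e^{cK/m}$ w.h.p. The search range must grow with $K/m$.

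## 4 Discussion

In model (2), neither the parameter count nor the total sample size determines the degrees of freedom of an ARMA structure. The decisive comparison is between the order and the square of the number of clusters.

Several limits should be stated. A polylogarithmic window separates the two parts of Theorem 2. The upper bounds hold in probability, so we do not bound the expectation $\mathcal G$ from above. They also use the restriction $\|\Sigma\|\le n^A$, although the lower bounds on $\Lambda_k$ remain true without it. The constants are not calibrated for small samples.

Finally, the results concern global maximization. Standard ARMA software often stops at local maxima (Wheeler and Ionides 2024), and it may miss the fits constructed here.

## Appendix

Constants may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Integrals over frequency are normalized by $2\pi$, and $T(\mu)$ is the Toeplitz matrix of an even measure $\mu$. Put $T_0=T(f_0)$, so that $cI\preceq T_0\preceq CI$. Also put $r_i=Y_i-X_i\beta$ and $h_i=X_i(\beta-\beta_0)$. Let $U$ be the cyclic shift, $(Uv)_j=v_{j+1}$.

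We use Gaussian concentration, symmetrization and contraction (Ledoux and Talagrand 1991), together with four facts.

**(F1)** If $\mu$ gives mass at most $M/n$ to every arc of length $\pi/n$, then $T_n(\mu)\preceq CMI$. This is the large sieve inequality (Montgomery 1978).

**(F2)** For $f$ from $M_k$ and every $\omega$, the matrix $T(f)$ differs by rank at most $5k$ from a Hermitian matrix with eigenvalues $f(\omega+2\pi l/n)$, $0\le l<n$, whose eigenvectors do not depend on $f$.

Indeed, let $\psi=\sigma\theta/\phi$ and let $S$ be the nilpotent shift. Then $T(f)-\psi(S)\psi(S)'$ has rank at most $k$. Changing one corner entry makes $S$ unitary with eigenvalues $e^{\mathrm i(\omega+2\pi l/n)}$, and changes $\psi(S)$ by rank at most $2k$.

**(F3)** If $g$ is centered Gaussian with covariance at most $I$, then $E\sup|\Delta g|\le C\log n$, where the supremum is over symmetric Toeplitz $\Delta$ with $\|\Delta\|_F\le1$.

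By convexity we may take $g$ standard. Let $E_j$ be the Frobenius-normalized symmetric Toeplitz matrix at lag $j$. The supremum equals $\|[E_0g,\dots,E_{n-1}g]\|$. The two variance matrices of this Gaussian series are $I$ and $\sum E_j^2\preceq C(\log n)I$. Now apply the bound $\sqrt{2v\log(2n)}$, where $v$ is the larger of their norms (Tropp 2015, Theorem 4.1.1).

**(F4)** Suppose $\mu$ has a positive density that is rational of degree $j$ in $\cos\omega$, together with $s$ symmetric pairs of atoms. Then $T(f_0\mu)$ is a limit of ARMA$(p_0+j+2s,\ q_0+j+2s)$ covariance matrices.

To see this, replace the atoms at $\pm\omega_*$ by a multiple of $t/\{(\cos\omega-\cos\omega_*)^2+t^2\}$, apply the Fejér-Riesz factorization, and let $t\downarrow0$.

### Lemma 1

*For $0<\delta\le R$ and $1\le k\le n$, the matrices $\Sigma$ from $M_k$ with $\|\Sigma\|_F\le R$ have a Frobenius $\delta$-net of size at most $(CnR/\delta)^{Ck}$. The same holds for the matrices $T(f)$.*

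### Proof of Lemma 1

By the Yule-Walker equations, the entries are rational functions of $s\le Ck$ parameters, with degree at most $Cn$ and a common positive denominator.

Take a $\delta$-separated set of size $N$. A random hyperplane through the origin separates any two of the points $(\Sigma,R)$ with probability at least $c\delta/R$. Hence some $j\le C(R/\delta)\log N$ hyperplanes give all the points distinct sign patterns.

For $j\ge s$, any $j$ polynomials of degree $Cn$ in $s$ variables have at most $(4eCnj/s)^s$ strict sign patterns (Warren 1968). It follows that $N\le(CnR/\delta)^{2s}$. If $j<s$, then $N\le2^s$. ∎

For a pair $(\beta,\Sigma)$, let $\rho_j$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$, and set $F(\Sigma)^2=\sum_j\min\{1,(\rho_j-1)^2\}$. Direct calculation gives

$$\mathscr L=\frac m2\sum_j(\rho_j^{-1}-1+\log\rho_j)+\frac12\sum_ih_i'\Sigma^{-1}h_i,$$

$$\mathcal B:=-\log Ee^{\ell/2}=\frac m2\sum_j\log\frac{1+\rho_j}{2\sqrt{\rho_j}}+\frac14\sum_ih_i'(\Sigma+\Sigma_0)^{-1}h_i\ \ge\ cmF(\Sigma)^2 .$$

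### Lemma 2

*Fix $C_1$. Let $\Gamma$ be a deterministic map on the covariance matrices of the models that is $n^{C_1}$-Lipschitz and whose values have spectrum in $[n^{-C_1},n^{C_1}]$. W.h.p., for all $1\le k\le n$ and $\xi\in M_k$,*

$$\ell(\beta,\Gamma\Sigma)\le Ck\log n-\mathcal B(\beta,\Gamma\Sigma).$$

### Proof of Lemma 2

We use the affinity argument of Barron and Cover (1991). At a fixed parameter, Markov's inequality gives $P(\ell\ge x-2\mathcal B)\le e^{-x/2}$.

W.h.p. the true residuals have polynomially bounded norm. If $h=(h_i)$ has norm above a sufficiently large power of $n$, the term $-\frac12\sum h_i'(\Gamma\Sigma)^{-1}h_i$ dominates $\ell$, and the claim follows. For all other $h$, both $\ell$ and $\mathcal B$ are $n^C$-Lipschitz in $(h,\Sigma)$. A union bound over a net of size $n^{Ck}$, and then over $k$, finishes the proof. ∎

For an integer $u\ge n^{A+2}$, call $f$ *$u$-compatible* if $\|T(f)\|\le n^A$ and

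$$\sum_i(\epsilon_i'v)^2\le u\,v'T(f)v\qquad\text{for all }v\perp\mathcal P. \tag{3}$$

By Assumption 2 and the Cauchy-Schwarz inequality, (3) holds whenever $\sum_ir_i'\Sigma^{-1}r_i\le u$.

### Lemma 3

*W.h.p., for all $1\le k\le n^a$, all $u$, and all $u$-compatible $f$ from $M_k$:*

*(i) $T(f)$ has at most $d+Ck/m$ eigenvalues below $u^{-4}$;*

*(ii) $\lambda_{\min}(T(f))\ge u^{-C}e^{-Ck/m}$.*

### Proof of Lemma 3

(i) Take a $u^{-4}$-net of size $u^{Ck}$ and add $u^{-4}I$ to each point. Some resulting matrix $T_*$ satisfies $T(f)\preceq T_*\preceq T(f)+2u^{-4}I$.

Suppose $T_*$ has $j>d$ eigenvalues below $3u^{-4}$. Their eigenspace contains $j-d$ fixed orthonormal vectors orthogonal to $\mathcal P$. By (3), all $m(j-d)$ coordinates of the errors along these vectors are at most $2u^{-3/2}$ in absolute value. This has probability at most $u^{-m(j-d)}$. A union bound over the net, $k$ and $u$ proves (i).

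(ii) Let $v=(v_0,\dots,v_{n-1})'$ be a unit eigenvector for the smallest eigenvalue $e^{-2t}$. We may assume that $t$ exceeds a large multiple of $\log u$.

*Step 1: shifts of $v$ are nearly orthogonal to the data.* By (i) and (F2), averaged over $\omega$, the set $\mathcal E=\{f<u^{-4}\}$ has measure at most $Ck/n$. Choose $\delta=C_1k/n$ with $C_1$ so large that $\mathcal E$ has Poisson measure at most $1/2$ from every point of modulus $e^{-\delta}$.

The polynomial $V(z)=\sum v_jz^j$ satisfies $|V|\le\sqrt n$ on the unit circle, and $\int_{\mathcal E^c}|V|^2\le u^4e^{-2t}$. Subharmonicity of $\log|V|$ and Jensen's inequality give $|V(z)|\le u^Ce^{-t/2}$ on $|z|=e^{-\delta}$. Hence

$$|v_j|\le u^Ce^{-t/2+\delta j}. \tag{4}$$

Put $w=(I-U)^dv$. Since $|v_0|\le1/(4\sqrt n)$, the vector $v$ is at distance at least $1/(4\sqrt n)$ from the constants. Thus $|w|\ge n^{-C}$.

Let $v^{(s)}$ be $v$ with its first $s+d$ entries set to zero. The vector $U^s(I-U)^dv^{(s)}$ involves no wrap-around. It is therefore orthogonal to $\mathcal P$, and its $T(f)$-norm is at most $2^d$ times that of $v^{(s)}$. By (3) and (4), on the event $\max_i|\epsilon_i|\le n$,

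$$|\epsilon_i'U^sw|\le u^C\min(1,e^{-t/2+\delta s})\le u^Ce^{-t/4+\delta s/2},\qquad s\ge0. \tag{5}$$

*Step 2: a multiplier that isolates one frequency.* Let $z_l=e^{2\pi\mathrm il/n}$, and let $\varphi_l$ be the corresponding unit eigenvector of $U$. Write $w=\sum w_l\varphi_l$ and $\gamma_l=(\epsilon_i'\varphi_l)_{i\le m}\in\mathbb C^m$. Fix an index $l_0$, and put

$$R=e^\delta,\qquad B_l(z)=\frac{R(z-z_l)}{R^2-\bar z_lz}.$$

We build a matrix Blaschke product (Potapov 1955). Start from $\Theta=I_m$. For each $l\ne\pm l_0$ in turn, multiply $\Theta$ on the right by $I-P+B_l(z)P$. Here $P$ is a rank-one orthogonal projector chosen so that $\gamma_l'\Theta(z_l)(I-P)=0$.

The final product satisfies $\|\Theta\|\le1$ on $|z|\le R$, and $\gamma_l'\Theta(z_l)=0$ for all $l\ne\pm l_0$. Moreover,

$$|\det\Theta(z_{l_0})|\ge\prod_{l\ne l_0}|B_l(z_{l_0})|=\frac{nR^{n-1}(R^2-1)}{R^{2n}-1}\ge e^{-n\delta}.$$

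So some unit vector $x$ has $|\Theta(z_{l_0})x|\ge e^{-n\delta/m}$. This is where the factor $1/m$ arises.

Let $G=\Theta x$, multiplied by $B_{-l_0}$ if $z_{-l_0}\ne z_{l_0}$. Then $\gamma_l'G(z_l)=0$ for every $l\ne l_0$, and $|G(z_{l_0})|\ge cn^{-1}e^{-n\delta/m}$. The Taylor coefficients satisfy $|G_s|\le e^{-\delta s}$.

*Step 3: conclusion.* The function $G$ depends only on $k$, $l_0$ and the $\gamma_l$ with $l\ne\pm l_0$. Since $T_0\succeq cI$, the conditional probability that $|\gamma_{l_0}'G(z_{l_0})|<n^{-3}|G(z_{l_0})|$ is at most $Cn^{-3}$. W.h.p. this happens for no pair $(k,l_0)$.

Choose $l_0$ with $|w_{l_0}|\ge n^{-C}$. By (5),

$$n^{-C}e^{-n\delta/m}\le\Big|\sum_lw_l\gamma_l'G(z_l)\Big|=\Big|\sum_{s\ge0}\sum_iG_{s,i}\,\epsilon_i'U^sw\Big|\le u^Ce^{-t/4}.$$

Thus $t\le C(\log u+k/m)$. ∎

Say that $f$ has *size* $\Phi\ge1$ if $T(f)-T_0$ is the sum of a matrix of rank at most $\Phi^2$ and a matrix of Frobenius norm at most $\Phi$.

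### Lemma 4

*Let $f$ have size $\Phi$ and $\|T(f)\|\le n^A$. Then $f=f_1+f_2$, with $f_1,f_2$ even and nonnegative, such that:*

*(i) $\Delta=T_0-T(f_1)$ satisfies $\|\Delta\|\le C$ and $\|\Delta\|_F^2\le C\Phi^2\log n$;*

*(ii) $T(f_2)$ is within $n^{-2}$ of a matrix with range in a subspace $\mathcal W$ of dimension at most $C\Phi^2\log n$. This subspace belongs to a deterministic list of at most $n^{C\Phi^2}$ subspaces.*

### Proof of Lemma 4

Divide the circle symmetrically into $2n$ equal arcs. Call an arc heavy if the average of $f$ on it exceeds $M=10(1+\sup f_0)$. Let $j$ be the number of heavy arcs, and let $f_2$ be the restriction of $f$ to them.

Scale $f_2$ down on each heavy arc to have average $M$, and call the result $g$. Then $\operatorname{tr}T(g)=jM/2$, and $\|T(g)\|\le CM$ by (F1). The Dirichlet kernel has modulus at least $2n/\pi$ on $[-\pi/n,\pi/n]$, so $\|T(g)\|_F^2\ge jM^2/\pi^2$.

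Eigenvalues at most $M/10$ contribute at most $jM^2/20$ to this sum of squares. Hence $T(g)$, and therefore $T(f)$, has at least $cj$ eigenvalues above $1+\sup f_0$. The definition of size gives $j\le C\Phi^2$.

On each heavy arc, expand $(e^{\mathrm i\omega t})_{t\le n}$ about the midpoint to order $C\log n$. The real and imaginary parts of the Taylor coefficients span a space $\mathcal W$ as in (ii).

Finally, $\|\Delta\|\le C$ by (F1). Also, $\Delta$ is within Frobenius distance $2\Phi$ of a matrix of rank at most $C\Phi^2\log n$. These two facts give (i). ∎

The next lemma gives the price of small eigenvalues. Its first step uses the link between low-rank commutators and rational approximation (Beckermann and Townsend 2017). Its second step follows the small-ball method (Mendelson 2015).

### Lemma 5

*Let $u\ge n^{A+2}$ and $\eta\le u^{-20}$ be fixed powers of $n$, and let $m\ge C\log n$. W.h.p., every $u$-compatible $f$ of size $\Phi$ satisfies*

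$$\operatorname{tr}\{\eta(T(f)+\eta I)^{-1}\}\le C\log^2n+C\Phi^2m^{-1}\log^5n .$$

### Proof of Lemma 5

*Step 1: near-null vectors in disjoint frequency bands.* Put $R=\eta(T(f)+\eta I)^{-1}$ and $H=(U+U')/2$. The commutator $[H,T(f)]$ vanishes outside its first and last rows and columns. Hence $[H,R]$ has rank at most four.

Let $\Pi$ be the spectral projector of $H$ for an interval. Distinct eigenvalues of $H$ are at least $n^{-2}$ apart. There is therefore a real rational function $\chi$ of degree at most $C\log^2n$ with $\|\chi(H)-\Pi\|\le\eta$. To construct it, combine two translates of the following approximation to the sign function (Newman 1964):

$$\frac{P(x)-P(-x)}{P(x)+P(-x)},\qquad P(x)=\prod_{-1\le j\le3\log_2n}(x+2^{-j})^{\lceil C\log n\rceil}.$$

The commutator $[\chi(H),R]$ has rank at most $8\deg\chi$. The conditions $[\chi(H),R]x=0$ and $\Pi Rx\perp\mathcal P$ thus define a subspace of codimension at most $j_0=\lceil C\log^2n\rceil$ in the range of $\Pi$.

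Suppose $\operatorname{tr}\Pi R\ge j_0+1$. As $0\preceq R\preceq I$, this subspace contains a unit $x$ with $x'Rx\ge1/n$. We have $|\Pi Rx-Rx|\le2\eta$ and $x'RT(f)Rx\le\eta$. Normalizing $\Pi Rx$ gives a unit vector $v\perp\mathcal P$ in the range of $\Pi$ with $v'T(f)v\le u^{-16}$.

The eigenspaces of $H$ have dimension at most two. We can therefore find $w=\lfloor\operatorname{tr}R/(j_0+3)\rfloor$ disjoint intervals, with projectors $\Pi_j$ and such vectors $v_j$. Assume $w\ge1$, since otherwise the claim holds. Put $v=\sum v_j$ and take $\Delta$ from Lemma 4. Then (3) and $T(f_1)\preceq T(f)$ give

$$\sum_{i,j}|\epsilon_i'v_j|\le1,\qquad |T_0v-\Delta v|\le1/n. \tag{6}$$

*Step 2: (6) forces $\Delta$ to be large.* Fix the intervals and a small $c_1$. Let $\mathcal V$ contain all tuples of unit vectors $v_j\in\operatorname{range}\Pi_j$ that satisfy the second inequality in (6) for some symmetric Toeplitz $\Delta$ with $\|\Delta\|_F\le c_1\sqrt{mw}/\log n$.

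Write $\epsilon_i$ as white noise of variance $c$ plus an independent remainder. Given the remainders, the terms $|\epsilon_i'v_j|$ are independent over $(i,j)$, and each has mean at least a positive constant. Symmetrization and contraction give

$$E\inf_{\mathcal V}\sum_{i,j}|\epsilon_i'v_j|\ge cmw-2E\sup_{\mathcal V}g'v,\qquad g=\sum_{i,j}s_{ij}\Pi_j\epsilon_i,$$

where the $s_{ij}$ are independent signs.

Given the signs, $g$ is Gaussian with covariance at most $CmI$. Also $g'v\le\sqrt w\,|\Delta T_0^{-1}g|+C|g|/n$. By (F3), the expected supremum is at most $Cc_1mw+C\sqrt{m/n}$. For small $c_1$, the expected infimum is thus at least $cmw/2$.

The infimum is $\sqrt{mw}$-Lipschitz in the errors. It exceeds $cmw/4$ except with probability $e^{-c'mw}$. There are at most $n^{2w}$ choices of intervals, so w.h.p. this holds for all of them and all $w$.

Hence (6) implies $c_1^2mw/\log^2n<\|\Delta\|_F^2\le C\Phi^2\log n$, which proves the lemma. ∎

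### Proof of Theorem 1

(a) Let $\xi\in M_k$ have $\ell(\xi)\ge-mn$, and put $t=\max\{0,-\log\lambda_{\min}(T(f))\}$. The formula for the likelihood gives $\sum r_i'\Sigma^{-1}r_i\le n^C(1+t)$ w.h.p. Lemma 3(ii) with $u=\lceil n^C(1+t)\rceil$ then gives $t\le Cn$.

Thus $\sum r_i'\Sigma^{-1}r_i\le u$ for a fixed integer power $u$ of $n$, which we use from now on. Choose a fixed power $\eta\le u^{-20}$ so small that Lemma 3(ii) gives $\eta/\lambda_{\min}(T(f))\le u^{-2}e^{Ck/m}$.

Set $D=\log\det(I+\eta\Sigma^{-1})$ and $F=F(\Sigma+\eta I)$. Adding $\eta I$ decreases the quadratic form, so $\ell(\xi)\le\ell(\beta,\Sigma+\eta I)+mD/2$. By Lemma 2,

$$\ell(\xi)+cmF^2\le Ck\log n+mD/2. \tag{7}$$

Since $\Sigma\succeq T(f)$, Lemma 3 gives

$$D\le(d+Ck/m)\log\{1+\eta/\lambda_{\min}(\Sigma)\}+n\eta u^4,\qquad\text{so}\quad mD\le C(k+k^2/m). \tag{8}$$

This proves (a).

(b) Let $\Pi_l$ project onto the sinusoids of frequency $2\pi l/n\in[\pi/3,2\pi/3]$, and let $\Pi=\sum\Pi_l$. For a unit $v\in\mathcal P$ we have $|\Pi v|\le|(I-U)v|\le Cn^{-1/2}$. Also, $\Sigma_0^{-1}$ dominates $c$ times the projector onto $\mathcal P^\perp$. Hence $c\Pi\preceq\Pi\Sigma_0^{-1}\Pi\preceq C\Pi$.

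Take $\beta=\beta_0$ and put $V_l=\sum_i|\Pi_l\Sigma_0^{-1}r_i|^2$. We can write $V_l=|\sqrt c\,z_l+w_l|^2$, where the $z_l\sim N(0,I_{2m})$ are independent of each other and of the centered Gaussian vectors $(w_l)$.

Let $x=c_1(\sqrt{m\log n}+\log n)$. Since $\operatorname{var}|w_l|^2\le Cm$, w.h.p. at least half of the indices satisfy $|w_l|^2\ge E|w_l|^2-cx/2$. We also have the bound

$$P(\chi^2_{2m}\ge2m+x)\ge c\exp\{-C\min(x,x^2/m)\}$$

(Zhang and Zhou 2020). Take $c_1$ small. By symmetry of $z_l$, each of these indices then has conditional probability at least $cn^{-(1-a)/2}$ of satisfying $V_l-EV_l\ge cx/2$. W.h.p. some set $\mathcal J$ of $\lfloor k/3\rfloor$ indices does so, and $\max V_l\le C(m+\log n)$.

By (F4), $\Sigma_0+t\sum_{l\in\mathcal J}\Pi_l$ lies in the closure of $M_k$ for $0\le t\le1$. For $W\succeq0$ we have $(I+W)^{-1}\preceq I-W+W^2$ and $\log\det(I+W)\le\operatorname{tr}W$. Therefore

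$$\Lambda_k\ge\frac12\sum_{l\in\mathcal J}\{t(V_l-EV_l)-Ct^2V_l\}.$$

Taking $t$ to be a small multiple of $x/(m+\log n)$ gives $\Lambda_k\ge ck\log n$. ∎

### Proof of Theorem 2(a)

Let $\xi\in M_k$ have $\ell(\xi)\ge0$, and keep the notation of (7).

*Step 1: the size of $f$.* The matrix $\Sigma_0^{-1/2}(\Sigma+\eta I)\Sigma_0^{-1/2}-I$ is a matrix of rank at most $F^2$ plus one of Frobenius norm at most $F$. Also, $\Sigma_0^{1/2}$ is a bounded matrix plus one of rank at most $d$. Hence $f$ has size $\Phi=C(F+1)$.

If $k\le m$, then $mD\le Ck$ by (8). If $k>m$, use the inequality $\log(1+x)\le\frac x{1+x}\{1+\log(1+x)\}$ with Lemmas 3(ii) and 5. This gives

$$mD\le Ck\operatorname{tr}\{\eta(T(f)+\eta I)^{-1}\}\le Ck\log^2n+Ck\Phi^2m^{-1}\log^5n .$$

The last term is $o(m\Phi^2)$. In both cases, (7) yields

$$\Phi^2\le C(1+km^{-1}\log^2n)\le\Phi_*^2:=c_2m/\log^3n .$$

Here $c_2$ is as small as we wish, provided the constant in the hypothesis is large.

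*Step 2: the data have their usual energy along every small eigenvector.* Suppose $\Sigma v=\rho\Sigma_0v$ with $\rho\le1/2$ and $v'\Sigma_0v=1$. Then $|v|\le C$, and Lemma 4 gives

$$(1-\rho)T_0v=\Delta v+w+O(n^{-2}),\qquad w\in\mathcal W+\mathcal P .$$

This identity itself implies $|w|\le C$.

Consider the deterministic set of all unit vectors $\Sigma_0^{1/2}v$ that arise in this way from an $f$ of size $\Phi_*$. Its Gaussian width is $E\sup(\epsilon_1+Zb_1)'v$. The random effects contribute $O(1)$. The term $\Delta v$ contributes at most $C\Phi_*\log^{3/2}n$, by (F3). The term $w$ contributes at most $C\Phi_*\sqrt{\log n}$, by Lemma 4(ii). So the width is at most $\sqrt m/10$.

Gordon's (1988) theorem applies to a standard Gaussian matrix $G$ with $j$ rows and a set of unit vectors of width $W$. With probability at least $1-2e^{-x^2/2}$, every $y$ in the set satisfies

$$\sqrt{j-1}-W-x\le|Gy|\le\sqrt j+W+x .$$

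The vectors $(h_i'v)_{i\le m}$ lie in a fixed subspace of bounded dimension. Apply the lower bound after projecting out this subspace, and the upper bound without projecting. W.h.p.,

$$|(r_i'v)_i|\ge\max\{\sqrt m/2,\ |(h_i'v)_i|-2\sqrt m\}.$$

Consequently, for an absolute constant $c_3\le1$,

$$\sum_i(r_i'v)^2\ge c_3\Big\{m+\sum_i(h_i'v)^2\Big\}. \tag{9}$$

*Step 3: conclusion.* Let $v_j$ be the $\Sigma_0$-orthonormal eigenvectors for the $\rho_j$. Let $\Gamma\Sigma$ replace each $\rho_j$ by $\max(\rho_j,\tau)$, where $\tau=c_3/2$. This map satisfies the conditions of Lemma 2. Put

$$\mathcal S=\sum_{\rho_j<\tau}(\rho_j^{-1}-\tau^{-1})\Big\{m+\sum_i(h_i'v_j)^2\Big\}.$$

By (9) and $\log(\tau/\rho)\le\tau(\rho^{-1}-\tau^{-1})$,

$$\ell(\xi)\le\ell(\beta,\Gamma\Sigma)-c_3\mathcal S/4 .$$

Since $\Gamma\Sigma\succeq\tau\Sigma_0$, the formulas for $\mathscr L$ and $\mathcal B$ give

$$\mathscr L(\xi)\le\mathscr L(\beta,\Gamma\Sigma)+\mathcal S/2\le C\mathcal B(\beta,\Gamma\Sigma)+\mathcal S/2 .$$

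Lemma 2 now yields $\ell(\xi)+c\mathscr L(\xi)\le Ck\log n$. ∎

For the lower bound we work in $\mathbb R^{\bar n}$, with $n\le\bar n\le2n$. Index frequencies by $x=\bar n\cos\omega/2\pi$, and now put $H=\bar n(U+U')/4\pi$. Call its distinct eigenvalues $x_l$ *nodes*, and let $\Pi_l$ be their projectors. In any range $|x|=o(n)$, the nodes have spacing $1+o(1)$.

Let $g^\pm=(1,0,\dots,0,\pm1)'$. The vectors $\Pi_lg^+$ and $\Pi_lg^-$ are orthogonal, with squared norms at most $8/\bar n$. For $|x_l|=o(n)$, these squared norms are $(4+o(1))/\bar n$.

Applying $H-x$ to a sinusoid of frequency $x$ leaves only its two end coordinates. Hence, if $x$ is not a node, these sinusoids are spanned by $(H-x)^{-1}g^\pm$.

The next lemma interpolates all clusters at once, using $J$ fewer frequencies than nodes. It uses the barycentric form of rational interpolation (Antoulas and Anderson 1986).

### Lemma 6

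*There is $c_1>0$ with the following property. Let $L=o(n)$ and $J=\lfloor c_1L/m\rfloor\to\infty$, and let $e_1,\dots,e_m$ be independent $N(0,I_{\bar n})$. W.h.p. there exist:*

- *a set $\mathcal N$ of nodes in $[-L,L]$;*
- *a set $\mathcal Z\subset[-L,L]$ of $|\mathcal N|-J$ non-nodes, with at most one between consecutive nodes;*
- *sinusoids $y_{i\zeta}$ of frequency $\zeta\in\mathcal Z$,*

*such that $y_i=\sum_\zeta y_{i\zeta}$ satisfies*

$$\Pi_ly_i=\Pi_le_i\quad(x_l\in\mathcal N),\qquad\sum_{i,\zeta}|y_{i\zeta}|^2\le CmL .$$

*These objects depend only on the $\Pi_le_i$ with $|x_l|\le L$.*

### Proof of Lemma 6

Write $\Pi_le_i=\sqrt{\bar n}\sum_\pm u_{l,i,\pm}\Pi_lg^\pm$. The vectors $u_l\in\mathbb R^{2m}$ have independent centered Gaussian entries with variances $1/4+o(1)$. Put $w_l=(1,u_l)$ and $w_*=(1,0)$.

*Step 1: good blocks.* Take a block of $B=C_1m$ consecutive nodes, where $C_1$ is a large even integer. Let $x^*$ be the midpoint of its two central nodes, and put $\tau_l=(x_l-x^*)/B$. Define

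$$\mathcal A\alpha=B^{-1}\sum_l\alpha_l(w_l,\tau_lw_l),\qquad\alpha\in\mathbb R^B .$$

Call the block *good* if the following hold, for absolute constants $c_0,C_0$:

- $\mathcal A[-1,1]^B$ contains the ball of radius $c_0$;
- $|\mathcal A\mathbf 1-(w_*,0)|\le c_0/8$;
- the matrix with columns $w_l$ has norm at most $C_0\sqrt B$.

A block is good with probability at least $3/4$. For the first property, the support function at a unit vector $(y,\tilde y)$ is $B^{-1}\sum|(y+\tau_l\tilde y)'w_l|$. Its mean is bounded below, since the $\tau_l$ are nearly equally spaced in $[-1/2,1/2]$. Its expected uniform deviation is at most $C\sqrt{m/B}$, by symmetrization and contraction. The second property follows from a variance calculation. The third is the usual norm bound for a Gaussian matrix.

Fix a large $C_2$. For small $c_1$, we can place $2J$ blocks in $[-L,L]$ with centers at least $C_2B$ apart. W.h.p. at least $J$ are good. Keep $J$ of them, with centers $x_j^*$ and maps $\mathcal A_j$, and let $\mathcal N$ be their union.

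*Step 2: a linear system.* Define

$$\mathcal E_j\alpha=\sum_{j'\ne j}\ \sum_{l\in\text{block }j'}\alpha_l\tau_lw_l\Big(\frac1{x_l-x_j^*}-\frac1{x_{j'}^*-x_j^*}\Big).$$

Block $j'$ contributes at most $CB^2\|\alpha\|_\infty/(x_{j'}^*-x_j^*)^2$. Thus $|\mathcal E_j\alpha|\le c_0\|\alpha\|_\infty/8$ when $C_2$ is large.

We solve $\mathcal A_j\alpha+(\mathcal E_j\alpha,0)=(w_*,0)$ for all $j$ by successive corrections. At $\alpha=\mathbf1$, each residual has norm at most $c_0/4$. Residuals of norm at most $r$ are reduced to $r/8$ by a correction of sup-norm at most $r/c_0$. The limit is a solution with $1/2\le\alpha_l\le3/2$.

The solution satisfies $\sum\alpha_l\tau_lw_l=0$ on each block. Hence

$$\sum_{x_l\in\mathcal N}\frac{\alpha_l\tau_lw_l}{x_l-x_j^*}=w_*,\qquad j=1,\dots,J. \tag{10}$$

*Step 3: an interpolant with real poles.* Put

$$R(x)=1+\sum_l\frac{\alpha_l\tau_l}{x-x_l},\qquad N(x)=\sum_l\frac{\alpha_l\tau_lu_l}{x-x_l}.$$

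By (10), both functions vanish at each $x_j^*$. With $a_{jl}=\alpha_l\tau_l/(x_l-x_j^*)$, it follows that

$$R_j(x):=\frac{R(x)}{x-x_j^*}=\sum_l\frac{a_{jl}}{x-x_l},\qquad N_j(x):=\frac{N(x)}{x-x_j^*}=\sum_l\frac{a_{jl}u_l}{x-x_l}.$$

On block $j$ we have $a_{jl}=\alpha_l/B>0$. So $R_j$ has a zero between any two consecutive nodes of that block. These $J(B-1)$ zeros form $\mathcal Z$. Together with the $x_j^*$, they account for all $JB$ zeros of $R$, counted with multiplicity.

Therefore $N(x)/R(x)=\sum_{\zeta\in\mathcal Z}s_\zeta/(x-\zeta)$ for some vectors $s_\zeta\in\mathbb R^{2m}$. This function equals $u_l$ at each $x_l\in\mathcal N$. The sinusoids

$$y_{i\zeta}=\sqrt{\bar n}\sum_\pm s_{\zeta,i,\pm}(H-\zeta)^{-1}g^\pm$$

thus have the interpolation property.

*Step 4: the norm bound.* Let $\kappa_\zeta^2=\sum_l(x_l-\zeta)^{-2}$, summed over all nodes. For $\zeta$ in block $j$, that block contributes at least $c\kappa_\zeta^2/B$ to $-R_j'(\zeta)$. The other blocks contribute at most $C/(C_2^3B^2)$ in absolute value. As $s_\zeta=N_j(\zeta)/R_j'(\zeta)$, we obtain

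$$\sum_i|y_{i\zeta}|^2\le CB^2|N_j(\zeta)|^2/\kappa_\zeta^2 .$$

For real numbers $(t_l)$ indexed by $\mathcal N$, consider

$$v=\sum_lt_l\frac{\Pi_lg^+}{|\Pi_lg^+|^2},\qquad\text{for which}\quad v'(H-x)^{-1}g^+=\sum_l\frac{t_l}{x_l-x},\quad v'(H-x)^{-1}g^-=0. \tag{11}$$

Applying (F1) to $v$ gives $\sum_\zeta\kappa_\zeta^{-2}\{\sum_lt_l/(x_l-\zeta)\}^2\le C\sum t_l^2$. Use this for each coordinate of each $N_j$, and note that $B^2\sum_ja_{jl}^2\le C$. The result is $\sum|y_{i\zeta}|^2\le C\sum_{\mathcal N}|u_l|^2\le CmL$. ∎

### Proof of Theorem 2(b)

Put $L=\lfloor k/25\rfloor$ and take $J$ from Lemma 6. By hypothesis, $J$ exceeds a large multiple of $m+\log n$.

Let $\delta=e^{-c_4J}$. Choose $\varrho\in(0,1)$ such that the moving average coefficients of the true errors are $O(\varrho^j)$. Let $n'$ be the least integer with $\varrho^{n'}\le\delta n^{-10}$. For small $c_4$ we have $n'\le J/8$. Apply Lemma 6, with $\bar n=n+n'$, to the standardized innovations $e_i$ at times $1-n',\dots,n$.

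*Step 1: a notch filled with atoms.* Define

$$\nu(x)=\delta+(1-\delta)\frac{(x/3L)^{2L}}{1+(x/3L)^{2L}} .$$

Let $\mu$ have density $\nu$, together with symmetric atoms of mass $1/\bar n$. Place these at the frequencies in $\mathcal Z$ and at the nodes in $[-5L,5L]\setminus\mathcal N$.

There are at most $11L$ pairs of atoms. The Toeplitz matrix of each pair lies between $1/2$ and $2$ times the projector onto its sinusoids. By (F1), $\bar T=T_{\bar n}(\mu)\preceq CI$. By (F4), the matrix

$$\Sigma=T_n(f_0\mu)+Z\Psi_0Z'$$

lies in the closure of $M_k$. We evaluate $\ell$ at $(\beta_0,\Sigma)$.

*Step 2: frequencies outside the band.* Let $\Pi$ project onto the nodes with $|x_l|>5L$. We claim that

$$\Pi\preceq8T_{\bar n}(\nu)\preceq8\bar T. \tag{12}$$

Put $j=\lfloor L/2\rfloor$ and $M=\lfloor\bar n/j\rfloor$. Normalize $|M^{-1}\sum_{t=0}^{M-1}e^{\mathrm it\omega}|^{2j}$ to a probability kernel. Its degree is below $\bar n$, and its mass on $|\omega|\ge2\pi L/\bar n$ is at most $\bar n4^{-j}\le\delta$.

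Let $W$ be its convolution with the indicator of $\{|x|\ge4L\}$. Then $0\le W\le2\nu$ everywhere, and $W\ge1/2$ on $\{|x|\ge5L\}$. For a vector $v$ with Fourier polynomial $V$, quadrature at $2\bar n$ equally spaced points is exact for $W|V|^2$. Hence $v'\Pi v\le4\int W|V|^2$, which proves (12).

*Step 3: the quadratic form.* By Lemma 6,

$$(I-\Pi)e_i=\sum_\zeta y_{i\zeta}-\Pi y_i+\sum_{|x_l|\le5L,\ x_l\notin\mathcal N}\Pi_l(e_i-y_i).$$

Also $\sum|y_i|^2\le CmL$, by (F1). The first and last sums are carried by the atoms, and the middle term is controlled by (12). So w.h.p.

$$\sum_ie_i'(I-\Pi)\bar T^{-1}(I-\Pi)e_i\le CmL. \tag{13}$$

The eigenvalues $t_j$ of $T_{\bar n}(1-\nu)$ lie in $[0,1)$ and sum to at most $CL$. The ordered eigenvalues of $\Pi\bar T^{-1}\Pi$ are at most $\min\{8,(1-t_j)^{-1}\}\le1+8t_j$. Thus the positive part of $\Pi\bar T^{-1}\Pi-\Pi$ has trace at most $CL$ and norm at most 7.

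The vectors $\Pi e_i$ are independent of $\bar T$ and of the $(I-\Pi)e_i$. By (12) and (13), the cross term has conditional mean zero and variance at most $CmL$. Chebyshev's inequality gives, w.h.p.,

$$\sum_ie_i'\bar T^{-1}e_i\le\sum_i|e_i|^2+CmL. \tag{14}$$

*Step 4: small eigenvalues.* Among the vectors (11), impose $\sum t_l/(x_l-\zeta)=0$ for $\zeta\in\mathcal Z$, and $\sum t_lx_l^j=0$ for $0\le j<J/2$. This leaves a space of dimension at least $\lfloor J/2\rfloor$, orthogonal to the sinusoids of all the atoms.

Expand $1/(x_l-x)$ in powers of $x_l/x$. By (11), the Fourier polynomial of a unit vector in this space is at most $n^C2^{-J/2}$ on $|x|\ge2L$. Hence on this space

$$v'\bar Tv\le\{\delta+(2/3)^{2L}+n^C2^{-J}\}|v|^2\le3\delta|v|^2. \tag{15}$$

*Step 5: return to the observations.* Let $G$ be the $n\times\bar n$ true moving average matrix. It has full row rank and bounded norm. By the choice of $n'$, w.h.p.

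$$\|T_n(f_0\mu)-G\bar TG'\|\le\delta n^{-8},\qquad\sum_i|\epsilon_i-Ge_i|^2\le\delta n^{-8}.$$

Also $T_n(f_0\mu)\succeq c\delta I$ and $m\le n$. Therefore (14) gives

$$\sum_ir_i'\Sigma^{-1}r_i\le\sum_i(|e_i|^2+b_i'\Psi_0^+b_i)+CmL\le\sum_ir_i'\Sigma_0^{-1}r_i+C'mL .$$

For the last inequality, note that $r_i$ is a linear image of $\bar n+O(1)$ standard normals, which include $e_i$ and the standardized $b_i$. Their squared norm exceeds $r_i'\Sigma_0^{-1}r_i$ by a chi-square variable with $n'+O(1)$ degrees of freedom.

Next, $\Sigma$ is at most $\Sigma_0$ plus a positive semidefinite matrix of rank $CL$ and bounded norm. So at most $CL$ of the $\rho_j$ exceed one, and all are bounded.

Intersect the space in (15) with the range of $G'$, pull it back to $\mathbb R^n$, and impose orthogonality to $Z$. This loses at most $n'+d$ dimensions. Hence at least $J/4$ of the $\rho_j$ are at most $C\delta$. Combining these estimates,

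$$\Lambda_k\ge m(cJ^2-CL)\ge c'k^2/m,$$

because $k\ge Cm^2$. The upper bound on $\Lambda_k$ is Theorem 1(a).

*Step 6: the loss.* Apply (7) to $\hat\xi$. Since $k\ge Cm\log n$, it gives $D\ge ck^2/m^2$. By (8), $\lambda_{\min}(\hat\Sigma)\le e^{-ck/m}$, and so $\mathscr L(\hat\xi)\ge e^{c'k/m}$.

Conversely, Lemma 3 gives $\lambda_{\min}(\hat\Sigma)\ge n^{-C}e^{-Ck/m}$. We also have $\|\hat\Sigma\|\le n^A$ and $\sum r_i'\hat\Sigma^{-1}r_i\le u$, which give $|h|\le n^C$. Hence $\mathscr L(\hat\xi)\le e^{Ck/m}$.

The bound on $\mathcal G$ follows because $\ell(\hat\xi)$ and $\mathscr L(\hat\xi)$ are nonnegative. ∎

### Proof of Theorem 3

(a) The supremum of $\ell$ over $M(p_0,q_0)$ is nonnegative. If $p+q>p_0+q_0$, then $\max(p,q)\le C(p+q-p_0-q_0)$. By Theorem 1(a) or 2(a), the additional penalty exceeds the gain, simultaneously for all such orders.

Every other incorrect pair has bounded orders, with $p<p_0$ or $q<q_0$. Over these models, $\int\min\{1,(f-f_0)^2\}$ is bounded away from zero. To see this, suppose not. Write $f=N/R$ with polynomials in $\cos\omega$, normalize their coefficients jointly, and pass to a limit. This gives $N=f_0R\not\equiv0$, which contradicts coprimality and the degree bounds.

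By (F2), averaged over $\omega$, any such $f$ of size $\Phi$ has $\Phi^2\ge cn$. Step 1 of the proof of Theorem 2(a) allows $\Phi=C(F+1)$, so $F^2\ge cn$. Now (7) and (8) give $\ell\le-cmn$ throughout these models. A penalty $\lambda=o(mn)$ cannot offset this.

(b) By Theorem 1, $\Lambda_K-2\lambda K\ge cK\log n$, whereas the gain of $M(p_0,q_0)$ is at most $C\log n$. For $k_0$ large, $M_K$ therefore beats the true orders.

(c) For sufficiently small $c$, every selected fit satisfies $\ell\ge\Lambda_K-2\lambda K-1\ge\Lambda_K/2$. Step 6 above applies to all such fits at once and gives the loss bound. Theorem 1(a), together with $\Lambda_K\ge cK^2/m$, gives $\max(\hat p,\hat q)\ge cK$. ∎
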